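# A short proof that safeguarded ridge reconstruction of partially observed functional data is asymptotically optimal

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kraus and Stefanucci (2020) state that the ridge reconstruction of an incomplete curve converges in mean square to the best linear reconstruction, even when the latter is an unbounded operator. They assume a finite fourth moment of the norm, sufficiently frequent joint observation of all pairs of points, and a ridge parameter with $\alpha_n\to0$ and $\alpha_nn^{1/3}\to\infty$. We give a short proof based on completing a square. It needs two provisos, which the original proof also uses tacitly. Eigenvalues of the estimated covariance operator must be kept away from $-\alpha_n$, and the pointwise claim at $u$ needs a mixed fourth moment at $u$. The first is enforced by a safeguard that is inactive with probability tending to one, and the second holds at almost every $u$. Examples show that neither can be dropped, so the theorem is false as literally stated. Without the provisos, the conditional mean squared errors still tend to zero in probability.

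**Key words and phrases:** Functional data; partial observation; reconstruction; ridge regularization; strong convexity.

## 1 Introduction

Let $X,X_1,\dots,X_n$ be independent, identically distributed continuous random curves on a compact interval $\mathcal I$, with mean zero and continuous covariance function $\rho$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, and $\|\cdot\|_\infty$ for the operator norm. The training curve $X_i$ is seen only on a finite union of intervals $O_i$, and these sets are independent of each other and of the curves. The new curve $X$ is seen on a fixed set $O$ and is to be predicted on $M=\mathcal I\setminus O$.

Let $\mathscr R_{OO}$ be the covariance operator of the restriction $X_O$, and let $\rho_{uO}$ be the restriction of $\rho(u,\cdot)$ to $O$. With the estimators recalled in Section 2 and a parameter $\alpha>0$, the ridge reconstruction of Kraus (2015) is

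$$\hat X_M^{(\alpha)}(u)=\langle(\hat{\mathscr R}_{OO}+\alpha)^{-1}\hat\rho_{uO},X_O\rangle,\qquad u\in M.\tag{1}$$

Its target is the optimal linear reconstruction of Kneip and Liebl (2020),

$$\tilde X_M(u)=\sum_j\langle\rho_{uO},\varphi_j\rangle\langle X_O,\varphi_j\rangle/\lambda_j,\tag{2}$$

where $\lambda_j$ are the positive eigenvalues of $\mathscr R_{OO}$ and $\varphi_j$ the eigenfunctions. This is the expansion of $X(u)$ in the orthonormal scores $\langle X_O,\varphi_j\rangle/\lambda_j^{1/2}$. In other words, $\tilde X_M(u)$ is the orthogonal projection of $X(u)$ on the mean square closure of $\{\langle b,X_O\rangle:b\in L^2(O)\}$. We use only this description.

Kraus (2015) studied the consistency of (1) when $X_O\mapsto\tilde X_M$ is Hilbert–Schmidt. Theorem 1 of Kraus and Stefanucci (2020) removes that restriction. Their proof passes through the population ridge reconstruction. It expands the regularization error in eigenfunctions under a reproducing kernel norm, and treats the estimation error with operator square roots and the resolvent identity.

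We replace these steps by one inequality, which says that an approximate solution of the ridge equation is approximately optimal. This is the classical bound on the suboptimality of a strongly convex function in terms of its gradient (Polyak, 1963; Boyd and Vandenberghe, 2004, Section 9.1.2). The penalized minimum appearing in it is the approximation error function of learning theory (Steinwart and Christmann, 2008, Section 5.4). Mourtada and Rosasco (2022) use that function in an elementary analysis of well-specified ridge regression with bounded, completely observed covariates. Also for complete data, Park and Muandet (2020) prove consistency in probability of kernel ridge regression when the parameter decays more slowly than $n^{-1/2}$.

The statement of Kraus and Stefanucci (2020) needs a correction. Their proof takes for granted that

$$\|(\hat{\mathscr R}_{OO}+\alpha)^{-1}\|_\infty\le\alpha^{-1}\qquad\text{and}\qquad\mathbb E\|\hat\rho_{uO}-\rho_{uO}\|^2=O(n^{-1}).\tag{3}$$

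Whenever these bounds hold, our proof gives their theorem exactly as stated. Neither follows from their hypotheses, however. A covariance estimated from pairwise complete observations can be indefinite, and $\mathbb E\|X\|^4<\infty$ does not control fourth moments at a given point. We therefore formulate the theorem with a safeguard against negative eigenvalues and, for the pointwise claim, an explicit moment condition.

Section 2 contains the proof and two extensions. Section 3 shows that the conclusion can fail if either proviso is omitted.

## 2 Main result

We first recall the covariance estimator. Let $m=m(s,t)$ be the number of training curves observed at both $s$ and $t$, and let a bar denote the average over these curves. With $Y=X(s)$ and $Z=X(t)$, put $\hat\rho(s,t)=\overline{YZ}-\bar Y\bar Z$, or $0$ if $m=0$. Restricting $\hat\rho$ gives $\hat\rho_{uO}$ and the kernel of $\hat{\mathscr R}_{OO}$. The condition of Kraus and Stefanucci (2020) on the observation sets is that, for some $\delta>0$,

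$$\sup_{s,t\in\mathcal I}P\{m(s,t)\le\delta n\}=O(n^{-2}).\tag{4}$$

They quote the root-$n$ consistency of $\hat\rho$ from Kraus (2015, Proposition 1). For completeness, here is the calculation. Put $V=\mathbb E(Y^2Z^2)+\mathbb E(Y^2)\mathbb E(Z^2)$. Conditionally on observation sets with $m\ge1$, the variance of $\overline{YZ}$ is at most $V/m$, and

$$\mathbb E(\bar Y^2\bar Z^2)=m^{-3}\big[\mathbb E(Y^2Z^2)+(m-1)\{\mathbb E(Y^2)\mathbb E(Z^2)+2(\mathbb EYZ)^2\}\big]\le3V/m.$$

So the conditional mean squared error of $\hat\rho(s,t)$ is at most $8V/\max(m,1)$, also when $m=0$. By (4),

$$\mathbb E[\{\hat\rho(s,t)-\rho(s,t)\}^2]\le CV/n,\tag{5}$$

where $C$ denotes constants independent of $n$ and of the arguments. If $\mathbb E\|X\|^4<\infty$, integration gives

$$\mathbb E\|\hat{\mathscr R}_{OO}-\mathscr R_{OO}\|_\infty^2\le C/n,\qquad\mathbb E\|\hat\rho_{uO}-\rho_{uO}\|^2\le C\{1+\kappa(u)\}/n,\tag{6}$$

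where $\kappa(u)=\mathbb E\{X(u)^2\|X_O\|^2\}$. Since $\int_M\kappa\le\mathbb E\|X\|^4$, this moment is finite at almost every $u$. It is also finite wherever $\mathbb E\{X(u)^4\}<\infty$.

For the safeguard, let $\mathscr S$ be $\hat{\mathscr R}_{OO}$ with any eigenvalues below $-\alpha/2$ replaced by zero. Let $\check X_M^{(\alpha)}$ be (1) computed with $\mathscr S$ in place of $\hat{\mathscr R}_{OO}$. As $\mathscr R_{OO}$ is non-negative, each negative eigenvalue of $\hat{\mathscr R}_{OO}$ has modulus at most $\|\hat{\mathscr R}_{OO}-\mathscr R_{OO}\|_\infty$. Hence

$$\|(\mathscr S+\alpha)^{-1}\|_\infty\le2/\alpha,\qquad\Delta:=\|\mathscr S-\mathscr R_{OO}\|_\infty\le2\|\hat{\mathscr R}_{OO}-\mathscr R_{OO}\|_\infty.\tag{7}$$

The safeguard does nothing if $\hat{\mathscr R}_{OO}$ is non-negative. In general, (6) and Markov's inequality show that it acts with probability $O(n^{-1}\alpha^{-2})$.

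**Theorem 1.** *Let $\mathbb E\|X\|^4<\infty$, let (4) hold, and let $\alpha_n\to0$ with $\alpha_nn^{1/3}\to\infty$. Then $\mathbb E\|\check X_M^{(\alpha_n)}-\tilde X_M\|^2\to0$, and*

$$\mathbb E[\{\check X_M^{(\alpha_n)}(u)-\tilde X_M(u)\}^2]\to0$$

*for every $u\in M$ with $\kappa(u)<\infty$. The map $X_O\mapsto\tilde X_M$ need not be Hilbert–Schmidt or bounded.*

*Proof.* Fix $u\in M$ and write $\mathscr R=\mathscr R_{OO}$, $r=\rho_{uO}$, $\hat r=\hat\rho_{uO}$, $\alpha=\alpha_n$. For $b\in L^2(O)$ the projection property gives

$$e(b):=\mathbb E[\{\langle b,X_O\rangle-\tilde X_M(u)\}^2]=\langle b,\mathscr Rb\rangle-2\langle b,r\rangle+e(0),$$

with $e(0)\le\rho(u,u)$ and $\inf_be(b)=0$. Thus $D_u(\alpha)=\inf_b\{e(b)+\alpha\|b\|^2\}$ is at most $\rho(u,u)$ and tends to $0$ with $\alpha$.

Let $c\in L^2(O)$ have residual $w=(\mathscr R+\alpha)c-r$. Moving from $c$ to $c+h$ changes $e+\alpha\|\cdot\|^2$ by $2\langle w,h\rangle+\alpha\|h\|^2+\langle h,\mathscr Rh\rangle$. On completing the square, this is at least $-\|w\|^2/\alpha$. Therefore

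$$e(c)+\alpha\|c\|^2\le D_u(\alpha)+\|w\|^2/\alpha.\tag{8}$$

Take $c=(\mathscr S+\alpha)^{-1}r$. By (7), its residual $w=(\mathscr R-\mathscr S)c$ has norm at most $2\Delta\|r\|/\alpha$, and its distance from $\hat b=(\mathscr S+\alpha)^{-1}\hat r$ is at most $2\|\hat r-r\|/\alpha$. So

$$e(\hat b)\le2e(c)+2\|\mathscr R\|_\infty\|\hat b-c\|^2\le2D_u(\alpha)+\frac{8\|r\|^2\Delta^2}{\alpha^3}+\frac{8\|\mathscr R\|_\infty\|\hat r-r\|^2}{\alpha^2}.\tag{9}$$

Since $X$ is independent of the training data, the mean squared error at $u$ is $\mathbb Ee(\hat b)$. By (6) and (7) it is at most

$$2D_u(\alpha)+\frac{C}{n\alpha^3}+\frac{C\{1+\kappa(u)\}}{n\alpha^2}.$$

This tends to $0$ if $\kappa(u)<\infty$. Its integral over $M$ also tends to $0$, because $D_u(\alpha)$ is uniformly bounded and $\kappa$ is integrable. $\square$

The proof uses $\mathscr S$ only through (7), and $\kappa(u)<\infty$ only through the second bound in (3). So if (3) holds, we may take $\mathscr S=\hat{\mathscr R}_{OO}$ and obtain the original statement for (1) at all $u\in M$.

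Inequality (8) has two further consequences, which are not needed for Theorem 1. It permits smaller ridge parameters, and it shows what remains true without the provisos.

**Proposition 2.** *Let $\mathbb E\|X\|^4<\infty$, let (4) hold, and let $\alpha_n\to0$ with $\alpha_nn^{1/2}\to\infty$.*

*(a) The conclusions of Theorem 1 hold.*

*(b) Consider the unmodified reconstruction (1), defined arbitrarily when the inverse does not exist. Given the training data, the conditional expectations of $\|\hat X_M^{(\alpha_n)}-\tilde X_M\|^2$ and of $\{\hat X_M^{(\alpha_n)}(u)-\tilde X_M(u)\}^2$, for every $u\in M$, tend to $0$ in probability.*

*Proof.* (a) Keep $c=(\mathscr S+\alpha)^{-1}r$. If $\Delta\le\alpha$, then $\|w\|\le\alpha\|c\|$, and (8) gives $e(c)\le D_u(\alpha)$. Suppose $\Delta>\alpha$. From $\langle c,r\rangle=\langle c,(\mathscr S+\alpha)c\rangle\ge\alpha\|c\|^2/2$ and the Cauchy–Schwarz inequality,

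$$\langle c,\mathscr Rc\rangle\le\langle c,r\rangle+(\Delta-\alpha)\|c\|^2\le\frac{2\Delta}{\alpha}\langle c,r\rangle\le\frac{2\Delta}{\alpha}\{\rho(u,u)\langle c,\mathscr Rc\rangle\}^{1/2}.$$

Hence $e(c)\le\langle c,\mathscr Rc\rangle+e(0)\le5\rho(u,u)\Delta^2/\alpha^2$. The term with $\alpha^{-3}$ in (9) can thus be replaced by $10\rho(u,u)\Delta^2/\alpha^2$, and the proof ends as before.

(b) The event $\|\hat{\mathscr R}_{OO}-\mathscr R\|_\infty\le\alpha/2$ has probability tending to one, and on it $\mathscr S=\hat{\mathscr R}_{OO}$. The integrated claim therefore follows from (a). On the same event the residual of $\hat b$ has norm at most $\alpha\|\hat b\|/2+\|\hat r-r\|$. Applying (8) to $\hat b$ gives

$$e(\hat b)\le D_u(\alpha)+2\|\hat r-r\|^2/\alpha.$$

It remains to show that $\|\hat r-r\|^2=O_P(n^{-1/2})$. Put $Y=X(u)$ and $Y'=Y1_{[Y^2\le n]}$. Define $r'$ and $\hat r'$ like $r$ and $\hat r$, with the values at $u$ truncated in this way. Then $P(\hat r\ne\hat r')\le nP(Y^2>n)\to0$. The calculation behind (5) applies to the pairs $(Y'-\mathbb EY',X(t))$, so

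$$\mathbb E\|\hat r'-r'\|^2\le Cn^{-1}\{1+n^{1/2}\mathbb E(|Y|\,\|X\|^2)\}.$$

Finally, $\|r'-r\|\le n^{-1/4}\mathbb E(|Y|^{3/2}\|X\|)$. Both moments are finite by Hölder's inequality, since $\mathbb EY^2$ and $\mathbb E\|X\|^4$ are finite. $\square$

## 3 Analytic illustration

Two examples show that the provisos in Theorem 1 cannot be omitted. In both, $\mathcal I=[0,3]$, $O=[0,2]$, and $X(t)=\xi$ on $O$ for a random variable $\xi$. Each $O_i$ equals $\mathcal I$ or $[0,1]$ with probability $1/2$, so (4) holds with $\delta=1/4$ by Hoeffding's inequality.

Fix any $n\ge3$ and $\alpha>0$. We condition on the event, of probability $2^{-n}$, that the $n$th curve is the only incomplete one. Let $a$ be the empirical variance of $\xi_1,\dots,\xi_n$, with divisor $n$. Let $v$ be the empirical variance of $\xi_i$ and $z$ the empirical covariance of $\xi_i$ and $X_i(u)$, both over $i<n$ with divisor $n-1$. Then $\hat\rho_{uO}=z1_O$. The operator $\hat{\mathscr R}_{OO}$ acts on the orthonormal pair $1_{[0,1]},1_{(1,2]}$ by the matrix

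$$\begin{pmatrix}a&v\\v&v\end{pmatrix}$$

and vanishes on the orthogonal complement.

**Case 1 (no safeguard).** Let $X(t)=\xi$ on all of $\mathcal I$, with $\xi$ standard normal. Then $\tilde X_M(u)=\xi$ and $z=v$. Inverting a $2\times2$ matrix gives

$$\hat X_M^{(\alpha)}(u)=\frac{\xi v}{v+\alpha}\left\{1+\frac{\alpha^2}{(v+\alpha)(a-a_0)}\right\},\qquad a_0=v-2\alpha+\frac{\alpha^2}{v+\alpha}.$$

If $\bar\xi$ is the mean of $\xi_1,\dots,\xi_{n-1}$, then $a=(1-1/n)\{v+(\xi_n-\bar\xi)^2/n\}$. Given these $n-1$ values, $a$ therefore has a positive continuous density on $((1-1/n)v,\infty)$. This interval contains $a_0$ when $v>2n\alpha$, which has positive probability. The pole at $a_0$ is not integrable. Thus the pointwise and integrated mean squared errors of (1) are infinite for every $n\ge3$ and $\alpha>0$, although all hypotheses of Kraus and Stefanucci (2020) on the curves and observation sets are met.

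**Case 2 (infinite $\kappa(u)$).** Let $\xi$ have Student's distribution with seven degrees of freedom, so that $\mathbb E\xi^6<\infty=\mathbb E\xi^8$. Set

$$X(t)=\xi+\xi^3\max\{0,\,1-(1+\xi^6)(3-t)\}.$$

The curves are continuous and centred. The second term vanishes on $O$ and has norm at most $1$, so $\mathbb E\|X\|^4<\infty$. The covariance is continuous by dominated convergence. At $u=3$ we have $X(3)=\xi+\xi^3$ and $\kappa(3)=\infty$.

Fix $\xi_2,\dots,\xi_n$ and let $\xi_1\to\infty$. Then $a/\xi_1^2\to p$, $v/\xi_1^2\to q$ and $z/\xi_1^4\to q$, where

$$0<p=\frac{n-1}{n^2}<q=\frac{n-2}{(n-1)^2}.$$

The limit of the matrix divided by $\xi_1^2$ has determinant $q(p-q)<0$, and so has a simple negative eigenvalue. Its eigenvector is not orthogonal to $(1,1)$, because $(1,-1)$ is not an eigenvector. For large $\xi_1$ the safeguard sets the corresponding eigenvalue of $\hat{\mathscr R}_{OO}$ to zero, and $\langle1_O,(\mathscr S+\alpha)^{-1}1_O\rangle$ stays bounded away from zero. Hence

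$$|\check X_M^{(\alpha)}(3)|=|\xi z|\,\langle1_O,(\mathscr S+\alpha)^{-1}1_O\rangle$$

is at least a positive multiple of $|\xi|\xi_1^4$ for all large $\xi_1$. The mean squared error at $u=3$ is infinite.

In both cases the divergence comes from rare training samples, as Proposition 2(b) shows.
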